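# A Primal Proof of the Tiba–Zălinescu Theorem on Constraint Qualifications in Convex Programming

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Tiba and Zălinescu relating Slater's condition, metric regularity and Lagrange multipliers for extended-valued convex programs in normed spaces. Metric regularity yields a multiplier for every objective whose domain overlaps the admissible set in an interiority sense. This multiplier is an explicit supremum, and the proof uses only convex combinations of two points. The converse holds for lower semicontinuous constraints in finite dimensions, under a semicontinuity assumption on directional derivatives, and follows by testing with one distance function. Separation is needed only to restate the results in terms of normal cones.

*Keywords:* Convex programming, constraint qualification, Lagrange multiplier, metric regularity, exact penalty

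*Mathematics Subject Classification:* 49K27, 90C25

## 1. Introduction

Let $X$ be a real normed space with closed unit ball $U$, and let $\Lambda(X)$ be the class of proper convex functions $X\to\mathbb R\cup\{\infty\}$. For $g,h\in\Lambda(X)$ we study the problem

$$\text{minimize}\quad g(y)\quad\text{s.t.}\quad h(y)\le 0. \tag{P}$$

The admissible set $C:=[h\le0]$ is assumed to be nonempty, but need not be closed. We write $d$ for the distance to $C$, put $h_+:=\max\{h,0\}$, and agree that $0\cdot\infty=\infty$. A *multiplier* at $x\in C\cap\operatorname{dom}g$ is a number $\lambda\ge0$ such that $\lambda h(x)=0$ and $x$ minimizes $g+\lambda h$ on $X$. If one exists, then $x$ solves (P), because $g\ge g+\lambda h\ge g(x)$ on $C$. Finitely many constraints reduce to one (Corollary 2.2).

Tiba and Zălinescu [15] compare Slater's condition, metric regularity on bounded sets and metric regularity at $x\in C$:

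$$\exists\, z\in X:\ h(z)<0, \tag{SCQ}$$

$$\forall\, r>0,\ \exists\,\gamma>0:\ h_+\ge\gamma d\ \text{ on } rU, \tag{MRB}$$

$$\exists\, r,\gamma>0:\ h_+\ge\gamma d\ \text{ on } x+rU. \tag{MR$_x$}$$

Their objectives are continuous at a point of $C\cap\operatorname{dom} g$, or finite at an interior point of $C$. In either case

$$\exists\, M\in\mathbb R,\ \rho>0:\quad \rho U\subset[g\le M]-C. \tag{Q}$$

The property to be characterized is

$$\text{there is a multiplier at $x$ whenever $g\in\Lambda(X)$ satisfies (Q) and $x$ solves (P).} \tag{LM$_x$}$$

Its dual counterpart, which extends the basic constraint qualification of [8], is the normal cone formula

$$N(C,x)=\bigcup\{\partial(\lambda h)(x)\mid \lambda\ge0,\ \lambda h(x)=0\}. \tag{NC$_x$}$$

Necessity of metric regularity requires a further assumption. For $p\in C$ let

$$E(p):=\{u\in X\mid \|u\|=d(p+u)=1\},\qquad h'(p,u):=\lim_{t\downarrow0}\frac{h(p+tu)-h(p)}{t}.$$

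The assumption is

$$h'(x,u)\le\liminf h'(p_n,u_n)\quad\text{whenever } C\ni p_n\to x,\ \ E(p_n)\ni u_n\to u. \tag{H$_x$}$$

By Remark 2.7, $E(p)$ consists of the unit normal directions used in [15]. Hence (H$_x$) follows from the hypothesis of [15, Prop. 3.1], which asks for convergence of these derivatives and also for continuity of $h$ at $x$.

The following theorem contains all the implications summarized at the end of [15, §3.1].

**Theorem 1.1.** *Let $h\in\Lambda(X)$ and $x\in C$.*

(a) (SCQ) $\Rightarrow$ (MRB) $\Rightarrow$ (MR$_x$), *and* (MRB) *does not imply* (SCQ).

(b) (MR$_x$) $\Rightarrow$ (LM$_x$) $\Leftrightarrow$ (NC$_x$). *Property* (LM$_x$) *is unchanged if $g$ is restricted to continuous convex functions, or to $X^*$.*

(c) *Let $\dim X<\infty$ and let $h$ be lower semicontinuous. If* (H$_x$) *holds, then* (LM$_x$) $\Rightarrow$ (MR$_x$). *If* (MR$_p$) *holds for all $p\in C$, then* (MRB) *holds.*

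*In particular, if $\dim X<\infty$, $h$ is lower semicontinuous and* (H$_p$) *holds for all $p\in[h=0]$, then* (MRB) *is equivalent to the validity of* (LM$_p$) *for all $p\in C$.*

In [15], metric regularity leads to multipliers by way of (NC$_x$). This uses the subdifferential of $d$, a quoted formula for $\partial h_+$, and the sum rule. Slater's case is treated by conjugate duality, and necessity by the duality mapping and a limit in $X^*$. Characterizations of metric regularity were developed further in [16, 9, 6]. Recent treatments still pass from an error bound to a multiplier by subdifferential calculus; see [10, Prop. 4.1] and [13, Prop. 4.1].

Our aim is to remove this calculus. We prove (a), (c) and (MR$_x$) $\Rightarrow$ (LM$_x$) from the definitions, without using $X^*$ or any separation theorem. The Hahn–Banach theorem enters once, in Proposition 2.6, to connect these statements with the normal cone.

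The underlying ideas have a history. The link between exact penalties and multipliers is classical [3, 5], and penalization by the distance, for Lipschitz objectives, is in Clarke [7, Prop. 2.4.3]. The comparison of quotients in Proposition 2.1 is the familiar elimination step of Fourier–Motzkin and Hahn–Banach; Basu, Martin and Ryan [1] derive Slater's theorem by such elimination. Bertsekas [4] related error bounds to multipliers of projection problems. What we contribute is the resulting direct proof.

Section 2 deals with sufficiency. Section 3 deals with necessity, and also recovers the directional characterizations of [15].

## 2. Sufficient conditions and the formula for the normal cone

If $h(z)<0<h(y)<\infty$, convexity gives

$$w:=\frac{h(y)\,z-h(z)\,y}{h(y)-h(z)}\in C. \tag{1}$$

Evaluating $g$ at this point produces the multiplier.

**Proposition 2.1.** *Let $x\in C\cap\operatorname{dom}g$ solve* (P), *and put*

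$$\lambda:=\sup\Big(\{0\}\cup\Big\{\frac{g(x)-g(y)}{h(y)}\ \Big|\ y\in\operatorname{dom}g,\ 0<h(y)<\infty\Big\}\Big). \tag{2}$$

*If $\lambda<\infty$, then $\lambda$ is a multiplier at $x$. In particular, if $x$ minimizes $g+Kh_+$ for some $K\ge0$, there is a multiplier in $[0,K]$.*

**Proof.** We may take $g(x)=0$, so that $g\ge0$ on $C$. Let $y,z\in\operatorname{dom}g$ with $h(z)<0<h(y)<\infty$. From $g(w)\ge0$ and convexity we get $h(y)g(z)-h(z)g(y)\ge0$, that is,

$$\frac{-g(y)}{h(y)}\le\frac{g(z)}{-h(z)}.$$

Since $g(z)\ge0$, it follows that

$$\lambda\le \frac{g(z)}{-h(z)}\qquad\text{for all } z\in\operatorname{dom}g\cap[h<0]. \tag{3}$$

Let $\lambda<\infty$. Then $g+\lambda h\ge0$ on $[h>0]$ by (2), on $[h<0]$ by (3), and on $[h=0]$ by optimality. At $x$ this reads $\lambda h(x)\ge0$, so $\lambda h(x)=0$ and $\lambda$ is a multiplier. Finally, $g+Kh_+\ge0$ gives $\lambda\le K$ in (2). □

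By (3), $\lambda$ is finite whenever $\operatorname{dom}g$ contains a Slater point. So [15, Prop. 2.1] has been proved as well. Several constraints can be handled one at a time.

**Corollary 2.2.** *Let $h=\max\{h_1,\dots,h_m\}$ with $h_i\in\Lambda(X)$, and let $x\in C\cap\operatorname{dom}g$. There is a multiplier at $x$ if and only if there are $\lambda_1,\dots,\lambda_m\ge0$ such that $\lambda_ih_i(x)=0$ for all $i$ and $x$ minimizes $g+\sum_i\lambda_ih_i$.*

**Proof.** If $\lambda$ is a multiplier, then $x$ minimizes $g+\sum_i\lambda(h_i)_+$. Apply Proposition 2.1 to the constraint $h_1$, taking the other summands as the objective. This replaces $\lambda(h_1)_+$ by $\lambda_1h_1$, with $\lambda_1h_1(x)=0$, and $x$ remains a minimizer. Repeat for $h_2,\dots,h_m$.

Conversely, $\lambda:=\sum_i\lambda_i$ satisfies $g+\lambda h\ge g+\sum_i\lambda_ih_i\ge g(x)$. Evaluation at $x$ gives $\lambda h(x)=0$. □

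A second convex combination shows that $d$ is an exact penalty under (Q).

**Proposition 2.3.** *Let $g$ satisfy* (Q) *and let $x$ solve* (P). *Then $\kappa:=(M-g(x))/\rho$ is finite and nonnegative, and $g+\kappa d\ge g(x)$ on $X$.*

**Proof.** By (Q), $C$ meets $[g\le M]$, so $g(x)\le M$. Let $y\in\operatorname{dom}g\setminus C$, $c\in C$ and $\delta:=\|y-c\|$. By (Q), $\rho(c-y)/\delta=v-c'$ with $g(v)\le M$ and $c'\in C$. Hence

$$\frac{\rho y+\delta v}{\rho+\delta}=\frac{\rho c+\delta c'}{\rho+\delta}\in C.$$

Therefore $(\rho+\delta)g(x)\le\rho g(y)+\delta M$, which says that $g(x)\le g(y)+\kappa\delta$. Take the infimum over $c$. For all other $y$ the inequality is clear. □

**Corollary 2.4.** (MR$_x$) *implies* (LM$_x$).

**Proof.** Near $x$ we have $g+(\kappa/\gamma)h_+\ge g+\kappa d\ge g(x)$, with equality at $x$. A local minimizer of a convex function is global, so Proposition 2.1 gives a multiplier in $[0,\kappa/\gamma]$. □

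The point (1) also yields Robinson's estimate [14].

**Proposition 2.5.** (SCQ) *implies* (MRB), *but not conversely.*

**Proof.** If $h(z)<0<h(y)<\infty$, then

$$d(y)\le\|y-w\|=\frac{h(y)}{h(y)-h(z)}\,\|y-z\|\le\frac{\|y-z\|}{|h(z)|}\,h(y).$$

Thus $\gamma:=|h(z)|/(r+\|z\|)$ works on $rU$. The function $h=\|\cdot\|$ satisfies (MRB) but not (SCQ). □

To pass to the normal cone we use the Hahn–Banach theorem in its sandwich form: *if $g\in\Lambda(X)$, $\varphi:X\to\mathbb R$ is continuous and concave, and $\varphi\le g$, then $\varphi\le a\le g$ for some continuous affine function $a$.*

**Proposition 2.6.** *For $x\in C$, formula* (NC$_x$) *is equivalent to* (LM$_x$), *and also to* (LM$_x$) *restricted to $g\in X^*$.*

**Proof.** Let $g=-x^*$ with $x^*\in X^*$. Then $x$ solves (P) exactly when $x^*\in N(C,x)$. A number $\lambda\ge0$ is a multiplier exactly when $\lambda h(x)=0$ and $x^*\in\partial(\lambda h)(x)$. So (NC$_x$) is just (LM$_x$) for linear objectives.

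Now let $g$ satisfy (Q) and let $x$ solve (P). By Proposition 2.3 we may insert a continuous affine function between $g(x)-\kappa d$ and $g$. It equals $g(x)$ at $x$ and is at least $g(x)$ on $C$. In other words,

$$\exists\,x^*\in N(C,x),\ \forall\, y\in X:\quad g(y)\ge g(x)-\langle y-x,x^*\rangle. \tag{4}$$

By (4), any multiplier for $-x^*$ is a multiplier for $g$. □

**Remark 2.7.** Let $F(u):=\{u^*\in X^*\mid\langle u,u^*\rangle=\|u\|^2=\|u^*\|^2\}$ be the duality mapping. For $x\in C$, the set $E(x)$ consists of the unit vectors of the cone $F^{-1}(N(C,x))$.

Indeed, if $\|u\|=1$ and $u^*\in F(u)\cap N(C,x)$, then $\|x+u-c\|\ge\langle x+u-c,u^*\rangle\ge1$ for all $c\in C$, so $u\in E(x)$. Conversely, if $u\in E(x)$, then $x$ minimizes $g:=\|\cdot-x-u\|$ on $C$. Now (4) gives $x^*\in N(C,x)$ with $\|z\|\ge1-\langle u,x^*\rangle+\langle z,x^*\rangle$ for all $z\in X$. Hence $\langle u,x^*\rangle\ge1\ge\|x^*\|$, and so $x^*\in F(u)$.

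## 3. Necessary conditions

### 3.1. From multipliers to metric regularity

We need one fact about nearest points.

**Lemma 3.1.** *Let $p\in C$, $\|u\|=1$ and $d(p+su)=s$ for some $s>0$. Then $d(p+tu)=t$ for all $t\ge0$; in particular, $u\in E(p)$. If $h(p+su)<\infty$, then $h(p)=0$ and $h'(p,u)\le h(p+su)/s$.*

**Proof.** The function $t\mapsto t-d(p+tu)$ is concave and nonnegative on $[0,\infty[$ and vanishes at the interior point $s$. So it vanishes identically.

Let $h(p+su)<\infty$. For $0<t\le s$ we then have

$$0<h(p+tu)\le(1-t/s)\,h(p)+(t/s)\,h(p+su).$$

Letting $t\downarrow0$ gives $h(p)=0$, and dividing by $t$ gives the bound on $h'(p,u)$. □

**Proposition 3.2.** *Let $\dim X<\infty$, let $C$ be closed and let $x\in C$. Then* (H$_x$) *and* (LM$_x$) *imply* (MR$_x$).

**Proof.** Otherwise there are $y_n\to x$ with $h_+(y_n)<d(y_n)/n$. Let $p_n\in C$ be nearest to $y_n$, and put $u_n:=(y_n-p_n)/d(y_n)$. Then $p_n\to x$, and we may assume that $u_n\to u$. By Lemma 3.1, $d(p_n+u_n)=1$ and $h'(p_n,u_n)<1/n$. The continuity of $d$ and (H$_x$) give

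$$d(x+u)=1,\qquad h'(x,u)\le0.$$

Thus $x$ solves (P) for $g:=\|\cdot-x-u\|$. Let $\lambda$ be a multiplier. Since $g(x+tu)=1-t$ for $0\le t\le1$, we obtain

$$1\le\lambda\,\frac{h(x+tu)-h(x)}{t}\qquad(0<t\le1).$$

But $h'(x,u)\le0$ makes the quotient smaller than $1/(\lambda+1)$ for small $t$, a contradiction. □

The step from points to bounded sets is the compactness argument of [15, Prop. 3.2].

**Proposition 3.3.** *Let $\dim X<\infty$ and let $h$ be lower semicontinuous. If* (MR$_p$) *holds for all $p\in C$, then* (MRB) *holds.*

**Proof.** Otherwise some bounded sequence satisfies $h_+(y_n)<d(y_n)/n$, and we may assume that $y_n\to p$. Then $h(p)\le\liminf h(y_n)\le0$. So $p\in C$, and (MR$_p$) fails. □

**Proof of Theorem 1.1.** Part (a) is Proposition 2.5, the implication (MRB) $\Rightarrow$ (MR$_x$) being trivial. Part (b) is Corollary 2.4 together with Proposition 2.6, since continuous convex functions satisfy (Q) and include $X^*$. Part (c) consists of Propositions 3.2 and 3.3. For the last assertion, note that at a point with $h(p)<0$ condition (MR$_p$) holds by (a). □

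Lemma 3.1 also gives the directional criteria of [15, Prop. 3.4], which localize a result of Lewis and Pang [11]. The argument is in substance that of [15]. By Remark 2.7 and positive homogeneity, the conditions below are the ones stated there.

**Proposition 3.4.** *Suppose that every point of $X$ has a nearest point in $C$, as happens when $X$ is a reflexive Banach space and $h$ is lower semicontinuous. Fix $x\in C$ and consider the condition*

$$\exists\,\gamma>0,\ \forall\,p\in C\cap(x+\delta U),\ \forall\,u\in E(p):\quad h'(p,u)\ge\gamma. \tag{5}$$

*Then* (MR$_x$) *holds if and only if* (5) *holds for some $\delta>0$, and* (MRB) *holds if and only if* (5) *holds for every $\delta>0$. In both cases one may restrict $p$ to $[h=0]$.*

**Proof.** Let $h_+\ge\gamma d$ on $x+2\delta U$. For $p,u$ as in (5) and $0<t\le\delta$, Lemma 3.1 gives $h(p+tu)-h(p)\ge h(p+tu)\ge\gamma t$. So (5) holds.

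Conversely, assume (5) for $p\in[h=0]$. Let $y\in\operatorname{dom}h\setminus C$ with $\|y-x\|\le\delta/2$, and let $p\in C$ be nearest to $y$. Then $\|p-x\|\le\delta$. Lemma 3.1, with $u:=(y-p)/d(y)$, gives $h(p)=0$ and $h(y)\ge h'(p,u)\,d(y)\ge\gamma d(y)$. So $h_+\ge\gamma d$ on $x+(\delta/2)U$. □

**Corollary 3.5.** *Let $C_1,\dots,C_m$ be closed convex subsets of a reflexive Banach space, and let $x\in C:=\bigcap_iC_i$. Then $\max_i d_{C_i}\ge\gamma d$ near $x$ for some $\gamma>0$ if and only if there are $\gamma,\delta>0$ such that*

$$\max_i\operatorname{dist}\big(u,\operatorname{cone}(C_i-p)\big)\ge\gamma\qquad\forall\,p\in C\cap(x+\delta U),\ \forall\,u\in E(p).$$

**Proof.** Take $h:=\max_id_{C_i}$ in Proposition 3.4. As $t\downarrow0$, the quotient $d_{C_i}(p+tu)/t=\operatorname{dist}(u,(C_i-p)/t)$ decreases to $\operatorname{dist}(u,\operatorname{cone}(C_i-p))$. □

In [15, Cor. 3.5] the cones are printed with base point $x$. We read this as a misprint for the moving point $p$, which is what the proof there gives. With base point $x$ the criterion would fail for the single set $\{y\in\ell^2\mid |y_k|\le1/k\ \forall k\}$ at $x=0$, whose generated cone is dense.

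### 3.2. The role of the supplementary assumptions

The introduction of [15] announces necessity in finite dimensions without recalling the assumption on $h'$ under which it is proved. Some such assumption is unavoidable, as is known from [2]; see also [9]. For finite systems of differentiable convex functions on $\mathbb R^n$, Li [12] proved the global equivalence without it. The following construction shows that neither (H$_x$) nor finite dimensionality can be deleted from Theorem 1.1(c).

**Example 3.6.** Let $X$ be a Hilbert space with unit sphere $S$, let $\omega:S\to\,]0,1]$, and put

$$h(y):=\sup_{e\in S}\,\omega(e)\big(\langle y,e\rangle-1\big)_+.$$

Then $h$ is convex and Lipschitz, and $C=U$. For $e\in S$ we have $\omega(e)e\in\partial h(e)$ and $N(C,e)=\mathbb R_+e$. At interior points the normal cone is $\{0\}$. So (NC$_x$), and hence (LM$_x$), holds for all $x\in C$.

For $e\in S$ and $t>0$, only those $e'\in S$ with $\|e'-e\|^2<2t$ contribute to $h((1+t)e)$. Thus

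$$t\,\omega(e)\le h((1+t)e)\le t\sup\{\omega(e')\mid e'\in S,\ \|e'-e\|^2<2t\}. \tag{6}$$

Hence $h'(e,e)=\omega(e)$ wherever $\omega$ is continuous. Note also that $e\in E(e)$.

(i) Let $X=\mathbb R^2$ and fix $e_0\in S$. Put $\omega(e_0):=1$ and $\omega(e):=\|e-e_0\|/2$ for $e\ne e_0$. By Proposition 3.4, (MR$_{e_0}$) fails, although (LM$_x$) holds throughout $C$.

(ii) Let $X=\ell^2$ and $\omega(e):=\sum_{k\ge1}e_k^2/k$. Since $\omega$ is continuous and positive, the first inequality in (6) gives (MR$_x$) for all $x\in C$. Since $\inf\omega=0$, Proposition 3.4 shows that (MRB) fails. So Proposition 3.3 does not extend to reflexive Banach spaces, a question raised in [15, Remark 3.3].
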